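# Lipschitz Moduli of Probability Functions: Unions of Polyhedra under a Uniform Slater Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**
Chance constraints with disjunctions or discrete recourse lead to probability functions acting on unions of very many polyhedra. Such functions are known to be locally Lipschitzian, but the general bound on the modulus grows linearly with the number of polyhedra. We determine the true growth when each polyhedron, taken separately, satisfies a Slater condition with fixed constants. Nothing is assumed about the relative position of the polyhedra. For Gaussian vectors, and for their scale mixtures under a moment condition, a union described by $N$ standardized inequalities with Lipschitzian data has modulus at most $\exp(O((\log\log N)^2))$, in every dimension. For a small absolute Slater constant we construct Gaussian examples attaining this order, so that no power of $\log N$ suffices. We also prove a Hölder estimate with a polylogarithmic constant. It yields a central limit theorem, for bounded independent summands, over unions of exponentially many such polyhedra.

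**Keywords** Probability functions · Unions of polyhedra · Anti-concentration · Entropy

**Mathematics Subject Classification (2020)** 90C15 · 60E15 · 28A75

## 1 Introduction

A probabilistic constraint $\varphi(x)\ge p$ asks that a decision $x$, taken before a random vector $\xi$ is observed, be feasible with probability at least $p$; see [1]. When feasibility can be achieved in several alternative ways, the probability function often takes the form

$$\varphi(x)=\mathbb P\Big[\xi\in\bigcup_{j=1}^{\ell}M_j(x)\Big],\qquad M_j(x)=\{z\in\mathbb R^m: A_j(x)z\le b_j(x)\}.\tag{1}$$

Van Ackooij, Javal and Pérez-Aros [2] arrive at (1) through cutting plane models of difference-of-convex inequalities. They prove, under mild assumptions, that $\varphi$ is locally Lipschitzian, and they estimate its Clarke subdifferential. Their constant comes from compactness and an inclusion–exclusion formula with $2^\ell-1$ terms. This leaves open how the sensitivity of $\varphi$ behaves when $\ell$ is large, as it typically is.

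**Example 1.1** Suppose that, after observing $\xi$, an operator may set $k$ switches $y\in\{0,1\}^k$ so as to satisfy $A(x,y)\xi\le b(x,y)$. The probability that some setting works is of the form (1) with $\ell=2^k$. A modulus proportional to $\ell$ is then exponential in the size of the model.

Let us review what is known. First-order properties of probability functions have been studied through surface and volume integrals [3] and through the spherical-radial decomposition [4–6]. Lipschitzian gradients are considered in [7].

Estimates that track the number of inequalities come from Gaussian geometry. Nazarov's inequality [8, 9] bounds the Gaussian surface area of one polyhedron with $N$ facets by $C\sqrt{\log N}$, in any dimension. It is a basic tool in high-dimensional central limit theory [10]; see [11] for recent rates. For unions, that is, for min–max statistics, Peccati and Turchi [12] sum this estimate over the polyhedra and obtain a bound linear in $\ell$. Without further assumptions the linear factor is necessary (Example 2.1). Better estimates are known when the pieces are suitably related to one another. Belloni, Fang and Shen [13] treat a difference of two maxima under conditions on the cross-correlations. In the discrete setting, Boppana [14] obtains a logarithmic bound for unions of subcubes in a common system of coordinates.

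In this work we assume only a quantitative Slater condition on each polyhedron separately. It has two constants, an angle $\alpha$ and a radius $r$ (Definition 2.1). Let $N$ be the total number of inequalities, standardized as in Section 2.1. For fixed $\alpha$ and $r$ we prove the following.

- For Gaussian vectors, and for scale mixtures satisfying a moment condition, the modulus of $\varphi$ is at most $\exp(O((\log\log N)^2))$ times that of the data (Theorem 4.2). In Example 1.1, with polynomially many inequalities per setting, the factor $2^k$ becomes $k^{O(\log k)}$.
- For $\alpha\le1/64$, this order is attained by Gaussian examples (Theorem 4.3). The polylogarithmic analogue of Nazarov's inequality is therefore false for unions.
- A polylogarithmic constant does suffice for a Hölder estimate (Theorem 4.1). This justifies the Gaussian model for a normalized sum of $k$ bounded independent perturbations as long as $\log N\le k^{c\alpha^2}$ (Corollary 5.1).

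The difficulty is that each polyhedron has its own inward direction. One can group the boundary points by direction and obtain Lipschitz graphs, as in [15, Chapter 15], but the number of groups is exponential in the dimension. We instead add Gaussian noise to the inward direction, until it is comparable to a random direction independent of the point. The noisy direction may lead back to the boundary at some length scales. We show that each such scale either is one where the boundary is very thinly spread, or reveals information about the original direction. The total amount of this information is small.

Several ingredients are borrowed. The coupling in Lemma 2.2 uses Föllmer's time reversal [16] in the manner of Eldan, Mikulincer and Zhai [17]. Summing entropies over nested cubes follows the method of local entropy averages [18], which was applied to porosity in [19]. The dimension reduction combines random projection [20] with random sections of the kind used by Kane [21]. Moving facets along their normals, as in Lemma 4.2, goes back to [8].

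Section 2 fixes the setting and collects facts about entropy. Section 3 bounds the volume of porous sets. Section 4 derives the results on unions of polyhedra, and Section 5 gives the application.

Throughout, $c,C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector, the volume of a set, or the size of a finite index set. The letters $\zeta,\zeta',\dots$ denote standard Gaussian vectors, independent of everything else, and $\gamma$ is the standard normal density on $\mathbb R$.

## 2 Background Material

### 2.1 Distributions and standardization

We consider elliptical random vectors of the form

$$\xi=\mathfrak m+SL\zeta,\qquad \mathbb E[S+S^{-1}]<\infty,\tag{2}$$

where $L$ is invertible and the random variable $S>0$ is independent of $\zeta$. This covers Gaussian vectors, and Student vectors with more than one degree of freedom.

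The rows of the matrices $A_j(x)$ are assumed to be nonzero. Replacing each inequality $(a,b)$ by $(L^{\mathsf T}a,\,b-a^{\mathsf T}\mathfrak m)/|L^{\mathsf T}a|$, we may take $\mathfrak m=0$, $L=I$ and unit normals. All assumptions below refer to these *standardized* data. For fixed $x$ the union in (1) is then $\{g\le0\}$, where

$$g=\min_{j}g_j,\qquad g_j=\max_i f_{ij},\qquad f_{ij}(z)=\langle a_{ij},z\rangle-b_{ij},\qquad |a_{ij}|=1.\tag{3}$$

The function $g$ is 1-Lipschitzian. We let $N\ge3$ be an upper bound on the total number of forms $f_{ij}$.

### 2.2 The uniform Slater condition

**Definition 2.1** Let $\alpha,r\in(0,1]$. A finite system of forms $f_i=\langle a_i,\cdot\rangle-b_i$ with unit normals is *$(\alpha,r)$-qualified* if, at every $z$ with $\max_if_i(z)\le r$, all convex combinations of $\{a_i:f_i(z)\ge-r\}$ have norm at least $\alpha$.

By separation, this says that some unit direction decreases all nearly active forms at rate at least $\alpha$. The condition is preserved when $\alpha$ or $r$ is decreased.

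**Remark 2.1** Every system with a Slater point $z^\circ$ is qualified for some constants. Take $r<-\max_if_i(z^\circ)$. If a convex combination $\sum\lambda_ia_i$ vanishes, then $\sum\lambda_if_i$ is a constant smaller than $-r$, so the forms involved cannot all be nearly active. One can therefore let $\alpha$ be the smallest nonzero distance from the origin to the convex hull of a subset of the normals.

The condition holds with $r=1$, whatever the right-hand sides, if one unit vector $v$ satisfies $\langle a_i,v\rangle\le-\alpha$ for all $i$. This is so when all correlations $\langle a_i,a_{i'}\rangle$ are at least $\alpha^2$. It is also so, with $\alpha=\sqrt{\lambda/p}$, for $p$ forms whose correlation matrix has least eigenvalue $\lambda>0$.

**Example 2.1** Let $m=1$, $\xi=\zeta$ and $M_j(x)=\{z:|z-j/\ell|\le 1/(4\ell)+x\}$. Then $\varphi'(0)\ge c\ell$. For $x$ near $0$ the systems are $(1,1/(8\ell))$-qualified. Hence some qualification is needed, and the factor $1/r$ in our Lipschitz estimates cannot be improved.

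### 2.3 Entropy and information

We write $h$ for differential entropy, $H$ for discrete entropy, $I$ for mutual information and $J$ for Fisher information. We use their standard properties [22], in particular the chain rule, the convexity of $J$ in the law, and de Bruijn's identity

$$\frac{d}{d\tau}h(Y+\sqrt\tau\zeta)=\tfrac12J(Y+\sqrt\tau\zeta).$$

We also use Gaussian concentration: if $F$ is 1-Lipschitzian, then $\mathbb P[F(\zeta)\le\mathbb EF(\zeta)-u]\le e^{-u^2/2}$. For this and for the inequalities of Bernstein and Hoeffding, see [23].

**Lemma 2.1** *Let $d\ge2$.*

i) *If $Z$ takes values in a coordinate cube $Q\subset\mathbb R^d$ of side $a$ and $\mathbb E\|Y-Z\|_1\le a/d$, then $h(Y)\le\log|Q|+3$.*

ii) *If $V\in\mathbb R^d$ satisfies $|V|\le1$, then $\int_0^1I(V;V+\sqrt u\,\zeta)\,du\le2\log d$.*

*Proof* For i), rescale to $Q=[0,1]^d$. Apply the inequality $h(Y)\le-\mathbb E\log w(Y)$ to the probability density

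$$w(y)=(1+2/d)^{-d}\exp\Big(-d\sum_k\operatorname{dist}(y_k,[0,1])\Big).$$

For ii), the capacity of the Gaussian channel bounds the integrand by $\frac d2\log(1+\frac1{du})$. The integral of this function is at most $\frac12(1+\log(1+d))\le2\log d$. □

### 2.4 A coupling inequality

**Lemma 2.2** *Let $Y$ be a bounded random vector, let $Y_\tau$ have the law of $Y+\sqrt\tau\zeta$, and let $s>0$. Every 1-Lipschitzian function $F$ satisfies*

$$|\mathbb EF(Y)-\mathbb EF(Y_{2s})|^2\le2\int_0^s\tau J(Y_\tau)\,d\tau=4\int_0^s\big(h(Y_s)-h(Y_\tau)\big)\,d\tau .$$

*Proof* Realize $Y_\tau=Y+B_\tau$ with an independent Brownian motion $B$, and put $\mathcal G_\tau=\sigma(Y_u:u\ge\tau)$. The score of $Y_\tau$ is $U_\tau=-\mathbb E[B_\tau/\tau\mid\mathcal G_\tau]$. Thus $\mathbb E|U_\tau|^2=J(Y_\tau)\le d/\tau$, where $d$ is the dimension.

For $\tau<\tau'$, the conditional mean of $B_\tau$ given $Y$ and $(B_u)_{u\ge\tau'}$ is $\tau B_{\tau'}/\tau'$. Therefore

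$$\mathbb E[U_\tau\mid\mathcal G_{\tau'}]=U_{\tau'},\qquad \mathbb E[Y_\tau-Y_{\tau'}\mid\mathcal G_{\tau'}]=(\tau'-\tau)U_{\tau'}.$$

It follows that $Y_{s-u}-Y_s-\int_{s-u}^sU_\tau\,d\tau$, $0\le u\le s$, is a continuous martingale for the filtration $(\mathcal G_{s-u})$. It has the quadratic covariation of Brownian motion. By Lévy's theorem it is a Brownian motion independent of $Y_s$.

Consequently $Y-\int_0^sU_\tau\,d\tau$ has the law of $Y_{2s}$. Since $\mathbb E\langle U_\tau,U_{\tau'}\rangle=J(Y_{\tau'})$ for $\tau<\tau'$,

$$\mathbb E\Big|\int_0^sU_\tau\,d\tau\Big|^2=2\int_0^s\tau J(Y_\tau)\,d\tau.$$

This proves the inequality. The equality follows from de Bruijn's identity and Tonelli's theorem. □

## 3 Porous Sets in High Dimension

A thin layer around the boundary of a qualified union can be left, from each of its points, along a straight ray. This section studies that property on its own. Let $d\ge2$ and $\alpha,\delta\in(0,1]$.

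**Definition 3.1** A Borel set $E\subset[0,1)^d$ is *$(\alpha,\delta)$-porous* if there is a Borel map $v$ from $E$ to the unit ball such that

$$\operatorname{dist}(z+tv(z),E)\ge\alpha t\qquad\text{for all }z\in E,\ t\in[\delta,1].$$

Fix such a set with $|E|>0$. Let $Z$ be uniform on $E$, and put $V=v(Z)$ and $\rho=\operatorname{dist}(\cdot,E)$.

### 3.1 A Hölder estimate

**Proposition 3.1** *Every $(\alpha,\delta)$-porous set satisfies $|E|\le d^{C}\delta^{\alpha^2/64}$.*

*Proof* Put $t_*=1/(2d^2)$. We may assume $\delta<t_*$, since otherwise the bound is trivial. For $t\in[\delta,t_*]$, the function $\min(\rho,\alpha t)$ equals $\alpha t$ at $Z+tV$ and vanishes at $Z$. By Pinsker's inequality, applied conditionally on $Z$, the laws of $Z+tV+\sqrt2\,t\zeta$ and $Z+\sqrt2\,t\zeta$ are within $1/2$ in total variation.

Apply Lemma 2.2 with $s=t^2$ to both $Z+tV$ and $Z$. We obtain $\alpha/2\le e_V(t)+e_0(t)$, where

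$$e_V(t)^2=2\int_0^1t^2u\,J(Z+tV+t\sqrt u\,\zeta)\,du$$

and $e_0$ is defined in the same way with $0$ in place of $V$. In particular $e_V(t)^2+e_0(t)^2\ge\alpha^2/8$.

Fix $u$ and let $W=V+\sqrt{u/2}\,\zeta'$. By convexity and translation invariance, the Fisher information above is at most $J(Z+t\sqrt{u/2}\,\zeta\mid W)$. Substitute $\tau=t^2u/2$, and use de Bruijn's identity and Lemma 2.1 i):

$$\int_\delta^{t_*}t^2u\,J\big(Z+t\sqrt{u/2}\,\zeta\mid W\big)\frac{dt}t\le2\big(3-h(Z\mid W)\big)=2\Big(3+\log\frac1{|E|}+I(V;W)\Big).$$

By Lemma 2.1 ii), the integral of $I(V;W)$ over $u\in[0,1]$ is at most $4\log d$. The same estimates apply to $e_0$. Hence

$$\frac{\alpha^2}8\log\frac{t_*}\delta\le8\Big(3+\log\frac1{|E|}+4\log d\Big),$$

which gives the claim. □

A Lipschitz estimate requires the exponent of $\delta$ to be exactly one. This is the aim of the rest of the section.

### 3.2 Classifying the scales

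Put

$$K=\Big\lceil100\big(d\alpha^{-1}\log(3/\delta)\big)^2\Big\rceil,\qquad t_i=K^{-i},\qquad\sigma^2=\frac{\alpha^2}{2^{14}\log K}.$$

Let $q$ be the largest integer with $t_{q+1}\ge\delta$. Then $q<K$ and $K^{-q}<K^2\delta$. In Lemmas 3.1 and 3.2 we assume $q\ge1$.

Partition $[0,1)^d$ into half-open cubes of side $t_i$, called cubes of level $i$. Let $Q_i(z)$ be the one containing $z$, write $Q_i=Q_i(Z)$, and let $\mu$ be the law of $Z$. Let $\mathcal T_i$ be the set of integer multiples of $t_{i+3}$ in $[t_{i+2},t_{i+1}]$. It has at most $K^2$ elements.

**Definition 3.2** Let $z\in E$ and $x\in\mathbb R^d$. A scale $i\in\{0,\dots,q-1\}$ is

- *concentrated* for $z$ if $\dfrac{\mu(Q_{i+3}(z))}{|Q_{i+3}(z)|}>K^{21}\dfrac{\mu(Q_i(z))}{|Q_i(z)|}$;
- *defective* for $z$ if it is not concentrated and some $t\in\mathcal T_i$ satisfies
$$\mathbb E\,\rho(z+tv(z)+t\sigma\zeta)<\tfrac34\alpha t;\tag{4}$$
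- *$x$-clear* for $z$ if $\rho(z+tx)\ge\alpha t/4$ for all $t\in[t_{i+2},t_{i+1}]$.

### 3.3 Defective scales are rare

**Lemma 3.1** *The expected number of scales that are defective for $Z$ is at most $C\alpha^{-2}\log d$.*

*Proof* Fix $i$. If $i$ is defective for $Z$, let $T$ be the least $t\in\mathcal T_i$ satisfying (4). Otherwise let $T=0$. Put $\pi_i=\mathbb P[T\ne0]$ and $W_u=V+\sqrt u\,\zeta$. Let $\tilde Z$ be uniform in $Q_{i+3}$ and, given this cube, independent of all other variables.

We first work conditionally on an event $\mathcal E=\{Q_i=Q,\ T=t\}$ of positive probability, with $t\neq0$. Let $Y=\tilde Z+tV$. Since $|\tilde Z-Z|\le\sqrt d\,t_{i+3}\le\alpha t/16$, porosity and (4) give

$$\mathbb E\rho(Y)-\mathbb E\rho(Y+t\sigma\zeta)\ge\alpha t/8 .$$

Apply Lemma 2.2 with $s=t^2\sigma^2/2$ and substitute $\tau=t^2u$:

$$\frac{\alpha^2}{256}\le\int_0^{\sigma^2/2}\big(h(Y_s)-h(\tilde Z+tW_u)\big)\,du.\tag{5}$$

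We estimate the two entropies. Since $\mathbb E\|Y_s-\tilde Z\|_1\le2dt\le t_i/d$, Lemma 2.1 i) gives $h(Y_s)\le\log|Q|+3$. Next,

$$h(\tilde Z+tW_u)\ge h(\tilde Z\mid W_u)=h(\tilde Z)-I(Q_{i+3};W_u).$$

On $\mathcal E$ the scale $i$ is not concentrated. Writing $p_{\mathcal E}=\mathbb P[T=t\mid Q_i=Q]$, the conditional density of $\tilde Z$ is therefore at most $K^{21}/(p_{\mathcal E}|Q|)$. This bounds $h(\tilde Z)$ from below, and (5) yields

$$\frac{\alpha^2}{256}\le\sigma^2\Big(24\log K+\log\frac1{p_{\mathcal E}}\Big)+\int_0^{\sigma^2/2}I(Q_{i+3};W_u\mid\mathcal E)\,du .$$

Now multiply by $\mathbb P[\mathcal E]$ and sum over all such events. We have

$$\sum_{\mathcal E}\mathbb P[\mathcal E]\log\frac1{p_{\mathcal E}}\le H(T),\qquad I(Q_{i+3};W_u\mid Q_i,T)\le I(Q_{i+3};W_u\mid Q_i)+H(T).$$

It follows that

$$\frac{\alpha^2\pi_i}{256}\le\sigma^2\big(24\pi_i\log K+2H(T)\big)+\int_0^1I(Q_{i+3};W_u\mid Q_i)\,du .$$

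If $\pi_i\ge1/K$, then $H(T)\le\pi_i\log(eK^2/\pi_i)\le4\pi_i\log K$. By the choice of $\sigma$, the first term on the right is then at most $\alpha^2\pi_i/512$. So in all cases

$$\pi_i\le\frac1K+\frac{512}{\alpha^2}\int_0^1I(Q_{i+3};W_u\mid Q_i)\,du .$$

The partitions are nested, so the chain rule gives

$$\sum_iI(Q_{i+3};W_u\mid Q_i)\le3I(Z;W_u)=3I(V;W_u).$$

Lemma 2.1 ii) and $q<K$ complete the proof. □

### 3.4 Counting along a fixed direction

For an integer $R\ge1$, let $E_x$ be the set of $z\in E$ for which at most $R$ scales are neither concentrated nor $x$-clear.

**Lemma 3.2** *If $|x|\le5\sqrt d$, then $|E_x|\le K^{-q+7R+4}$.*

*Proof* Fix disjoint sets of scales $\mathcal A,\mathcal B$ with $|\mathcal B|\le R$. Let $E'$ consist of those $z\in E$ for which the scales in $\mathcal A$ are concentrated and the scales outside $\mathcal A\cup\mathcal B$ are $x$-clear. These sets cover $E_x$. Suppose $E'\neq\emptyset$. Let $n_i$ be the total volume of the cubes of level $i$ that meet $E'$, and put $\theta_i=\log_K(n_i/n_{i+1})\ge0$.

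Let $i\in\mathcal A$. Within any cube of level $i$, the cubes of level $i+3$ on which the scale $i$ is concentrated fill at most a fraction $K^{-21}$ of the volume. Hence

$$\theta_i+\theta_{i+1}+\theta_{i+2}\ge21\qquad(i\in\mathcal A).\tag{6}$$

Next suppose that the scales $a,\dots,b$ all lie outside $\mathcal A\cup\mathcal B$. Fix a cube $Q$ of level $a$, and let $U$ be the union of its subcubes of level $b+3$ that meet $E'$. We claim that the translates

$$U+kt_{b+2}x,\qquad k=0,1,\dots,K^{b+1-a},$$

are disjoint. Otherwise there would be $z,z'\in E'$ and $t\in[t_{b+2},t_{a+1}]$ with $|z+tx-z'|\le2\sqrt d\,t_{b+3}<\alpha t/4$, which contradicts clearness.

The translates lie in a box of volume $(1+5\sqrt d/K)^d|Q|\le K|Q|$. Thus $n_{b+3}\le K^{-(b-a)}n_a$, that is, $\theta_a+\dots+\theta_{b+2}\ge b-a$. In particular, over any run of $k$ consecutive scales outside $\mathcal A\cup\mathcal B$, the $\theta_i$ sum to at least $k-3$.

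Mark the indices $i,i+1,i+2$ for every $i\in\mathcal A\cup\mathcal B$. By (6), the marked indices contribute at least $7|\mathcal A|$ to $\sum\theta_i$. At least $q-3(|\mathcal A|+|\mathcal B|)$ scales are unmarked, and they form at most $|\mathcal A|+|\mathcal B|+1$ runs. Therefore

$$\sum_{i=0}^{q+1}\theta_i\ge q-3-6|\mathcal B|+|\mathcal A|,\qquad\text{so}\qquad|E'|\le n_{q+2}\le K^{-q+3+6R-|\mathcal A|}.$$

There are at most $(q+1)^R\le K^R$ choices of $\mathcal B$, and $\sum_{\mathcal A}K^{-|\mathcal A|}\le(1+1/K)^q\le K$. Summing proves the lemma. □

### 3.5 Combining the estimates

**Theorem 3.1** *Every $(\alpha,\delta)$-porous set $E\subset[0,1)^d$ satisfies*

$$|E|\le\delta\,\big(d\alpha^{-1}\log(3/\delta)\big)^{C\alpha^{-2}\log d}.$$

*Proof* If $q<1$, then $K^2\delta>1$ and there is nothing to prove. Otherwise let $X=V+\sigma\zeta$ and $R=\lceil C\alpha^{-2}\log d\rceil$. Consider three events.

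First, at most $R$ scales are defective for $Z$. By Lemma 3.1 and Markov's inequality, this fails with probability at most $1/4$.

Second, $|X|\le5\sqrt d$. This fails with probability at most $1/16$.

Third, $\rho(Z+tX)\ge\alpha t/2$ whenever $t\in\mathcal T_i$ and $i$ is neither concentrated nor defective for $Z$. Given $Z$, the variable $\rho(Z+tX)$ is a $t\sigma$-Lipschitzian function of $\zeta$ with mean at least $3\alpha t/4$. So this event fails with probability at most $qK^2e^{-\alpha^2/(32\sigma^2)}\le1/16$.

Suppose all three events occur. The mesh of $\mathcal T_i$ is $t_{i+3}$, and $5\sqrt d\,t_{i+3}\le\alpha t_{i+2}/4$. Hence every scale that is neither concentrated nor defective is $X$-clear. This shows that

$$\mathbb P\big[Z\in E_X,\ |X|\le5\sqrt d\,\big]\ge\tfrac12 .$$

The density of the law of $(Z,X)$ with respect to that of $(Z,\sigma\zeta)$ has second moment $\mathbb Ee^{|V|^2/\sigma^2}\le e^{1/\sigma^2}$. Under the latter law the two components are independent. The Cauchy–Schwarz inequality and Lemma 3.2 thus give

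$$\frac14\le e^{1/\sigma^2}\sup_{|x|\le5\sqrt d}\frac{|E_x|}{|E|}\le K^{2^{14}\alpha^{-2}}\,\frac{K^{7R+6}\,\delta}{|E|}.\qquad\square$$

## 4 Unions of Polyhedra

In Sections 4.1 and 4.2, $g$ is as in (3), and for each $j$ the system $(f_{ij})_i$ is $(\alpha,r)$-qualified. We write

$$D=2\alpha^{-1}\log N\ge2 .$$

### 4.1 Reduction to logarithmic dimension

**Lemma 4.1** *Let $\delta\in(0,1]$, $|s|\le r/2$ and $\varepsilon=\alpha^2r\delta/80$. Let $d=\lceil C\alpha^{-4}\log(N/\delta)\rceil$ with $C$ sufficiently large. Then*

$$\mathbb P[s-\varepsilon\le g(\zeta)\le s]\le\delta+\sup\{|E|:E\subset[0,1)^d\text{ is }(\alpha/8,\delta)\text{-porous}\}.$$

*Proof* Take independent copies $\zeta_0,\dots,\zeta_d$ of $\zeta$. For every fixed $y\in\mathbb R^d$, the vector

$$\Xi(y)=\frac{\zeta_0+\sum_{k=1}^dy_k\zeta_k}{\sqrt{1+|y|^2}}$$

is standard Gaussian. For each normal $a$ in (3), put $\bar a=d^{-1/2}(\langle a,\zeta_k\rangle)_{k=1}^d$. By Bernstein's inequality, outside an event of probability at most $4N^2e^{-c\alpha^4d}\le\delta$, all pairs of normals satisfy

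$$|\langle a,\zeta_0\rangle|\le\sqrt d,\qquad|\langle\bar a,\bar a'\rangle-\langle a,a'\rangle|\le\alpha^2/2.\tag{7}$$

Let $\theta=\alpha r/10$ and define

$$G(z)=g\big(\Xi(\theta z/(2\sqrt d))\big),\qquad E=\{z\in[0,1)^d:s-\varepsilon\le G(z)\le s\}.$$

By Fubini's theorem, the probability to be estimated equals $\mathbb E|E|$. It therefore suffices to show that (7) makes $E$ porous.

For a form $f$ with normal $a$, the gradient of $y\mapsto d^{-1/2}f(\Xi(y))$ is

$$\frac{\bar a}{(1+|y|^2)^{1/2}}-\frac{d^{-1/2}\langle a,\zeta_0\rangle+\langle\bar a,y\rangle}{(1+|y|^2)^{3/2}}\,y .$$

For $|y|\le\theta$ it lies within $2|y|\le\alpha/5$ of $\bar a$ and has norm at most $2$. In particular $G$ is $\theta$-Lipschitzian on the ball $|z|\le2\sqrt d$.

Let $z\in E$, and let $j$ be the first index attaining the minimum that defines $G(z)$. Call a form of system $j$ nearly active if its value at this point is at least $-r$. By qualification and (7), convex combinations of the vectors $\bar a$ of the nearly active forms have norm at least $\alpha/\sqrt2$. Hence some unit vector $v$ satisfies $\langle\bar a,v\rangle\le-\alpha/\sqrt2$ for all of them. We let $v$ depend only on $j$ and on the set of nearly active forms, so that it is a Borel function of $z$.

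Along $z+tv$, $0\le t\le1$, the nearly active forms decrease at rate at least $\theta\alpha/4$. The other forms of system $j$ stay below $-r+\theta\le s-\theta\alpha/4$. Thus $G(z+tv)\le s-\theta\alpha t/4$. On the other hand, $G\ge s-\theta\alpha\delta/8$ on $E$. Therefore $\operatorname{dist}(z+tv,E)\ge\alpha t/8$ for $t\in[\delta,1]$. □

### 4.2 The density of the min–max statistic

Theorem 3.1 involves $\log(1/\delta)$, so we cannot let $\delta$ tend to zero. The next lemma shows that $\delta=N^{-2}$ is small enough.

**Lemma 4.2** *The variable $g(\zeta)$ has a density $\psi$ such that*

$$\psi(s)\le\psi(s-u)+2N^2u/\alpha\qquad\text{for }|s|\le r/2,\ 0\le u\le r/4 .$$

*Proof* For each distinct form $f=\langle a,\cdot\rangle-b$ in (3), let $\zeta^{f,s}=\zeta+(s-f(\zeta))a$. This vector has the law of $\zeta$ given $f(\zeta)=s$. Let $\mathcal E_f(s)$ be the event that $g=g_j=s$ at $\zeta^{f,s}$ for some system $j$ containing $f$. Distinct forms almost surely take distinct values at $\zeta$. Hence

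$$\psi(s)=\sum_f\gamma(b+s)\,\mathbb P[\mathcal E_f(s)]$$

is a density of $g(\zeta)$.

Suppose that $\mathcal E_f(s)$ occurs with index $j$. Since $\zeta^{f,s-u}=\zeta^{f,s}-ua$, we have $g(\zeta^{f,s-u})\ge s-u$. So $\mathcal E_f(s-u)$ also occurs, unless some form $f'$ of system $j$, with normal $a'$, satisfies

$$s-u(1-\omega)<f'(\zeta^{f,s})\le s,\qquad\omega=\langle a,a'\rangle.\tag{8}$$

In that case $\omega<1$, and both $f$ and $f'$ are at least $-r$ at $\zeta^{f,s}$. Qualification gives $|a+a'|\ge2\alpha$, that is, $1+\omega\ge2\alpha^2$.

For any such pair of forms, $f'(\zeta^{f,s})$ is Gaussian with variance $1-\omega^2$. So (8) has probability at most $u\sqrt{(1-\omega)/(1+\omega)}\le u/\alpha$. We conclude that $\mathbb P[\mathcal E_f(s)]\le\mathbb P[\mathcal E_f(s-u)]+Nu/\alpha$. Since $\gamma$ is bounded by one and 1-Lipschitzian, summing over $f$ proves the lemma. □

### 4.3 The main results

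**Theorem 4.1** *Let $g$ be as in (3), with at most $N$ forms, and let each of its systems be $(\alpha,r)$-qualified. For every interval $\mathcal I\subset[-r/2,r/2]$ of length $\varepsilon>0$,*

$$\mathbb P[g(\zeta)\in\mathcal I]\le\exp\big(C\alpha^{-2}\log^2D\big)\,\frac\varepsilon r,\tag{9}$$

$$\mathbb P[g(\zeta)\in\mathcal I]\le D^C\Big(\frac\varepsilon r\Big)^{c\alpha^2}.\tag{10}$$

*Proof* For (9), take $\delta=N^{-2}$ and $\varepsilon_0=\alpha^2r\delta/80$. The dimension in Lemma 4.1 is then at most $D^C$. Average Lemma 4.2 over $u\in[0,\varepsilon_0]$, and apply Lemma 4.1 and Theorem 3.1. For $|s|\le r/2$ we get

$$\psi(s)\le\frac{\mathbb P[s-\varepsilon_0\le g(\zeta)\le s]}{\varepsilon_0}+\frac{N^2\varepsilon_0}\alpha\le\frac{80}{\alpha^2r}\Big(1+e^{C\alpha^{-2}\log^2D}\Big)+1 .$$

Integrating over $\mathcal I$ and enlarging $C$ gives (9).

For (10), take $\delta=80\varepsilon/(\alpha^2r)$. If $\delta>1$, the right-hand side of (10) exceeds one for large $C$. Otherwise Lemma 4.1 and Proposition 3.1 bound the probability by

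$$\big(D\log(e/\delta)\big)^C\delta^{\alpha^2/4096}.$$

Since $\log^C(e/\delta)\,\delta^{\alpha^2/8192}$ is bounded by a fixed power of $2/\alpha$, inequality (10) follows. □

We can now let both the matrices and the right-hand sides depend on the decision. No condition on the position of $\mathfrak m$ is needed.

**Theorem 4.2** *Let $\xi$ be as in (2) and $\varphi$ as in (1), with at most $N$ inequalities in total. Suppose that the standardized data $a_{ij}(\cdot)$ and $b_{ij}(\cdot)$ are $\kappa$-Lipschitzian on a set $U\subset\mathbb R^n$. Suppose also that the standardized system defining each $M_j(x)$, $x\in U$, is $(\alpha,r)$-qualified. Then, for all $x,x'\in U$,*

$$|\varphi(x)-\varphi(x')|\le\frac{\kappa\,\mathbb E[S+S^{-1}]}r\,\exp\Big(\frac C{\alpha^2}\log^2\frac{2\log N}\alpha\Big)\,|x-x'| .$$

*In particular, this constant bounds all Clarke subgradients of $\varphi$ in the interior of $U$.*

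*Proof* Condition on $S=s$. Let $g$ and $g'$ be the min–max functions at $x$ and $x'$, with right-hand sides $b_{ij}/s$. The systems of $g$ are $(\alpha,r')$-qualified with $r'=r/\max(1,s)$. Put $\eta=\kappa|x-x'|$. There are at most $N$ unit vectors $u_{ij}$ such that

$$|g(\zeta)-g'(\zeta)|\le\eta\,(Y+1/s),\qquad Y=\max_{i,j}|\langle u_{ij},\zeta\rangle| .$$

If exactly one of the inequalities $g(\zeta)\le0$ and $g'(\zeta)\le0$ holds, then $|g(\zeta)|\le\eta(Y+1/s)$. We bound the probability of this last event.

Let $\lambda=4\sqrt{\log N}$, and let $\Lambda\ge1$ be the exponential factor in (9). The part of the event on which $Y\le\lambda$ has probability at most $2\eta(\lambda+1/s)\Lambda/r'$. This follows from (9) if $\eta(\lambda+1/s)\le r'/2$, and is trivial otherwise.

For the remaining part, note that any unit vectors $a,u$ satisfy

$$\mathbb P\big[|\langle a,\zeta\rangle-b|\le\varepsilon,\ |\langle u,\zeta\rangle|>t\big]\le2\varepsilon e^{-t^2/4}.$$

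Indeed, $\langle u,\zeta\rangle^2\le\langle a,\zeta\rangle^2+\chi^2$ for a standard normal $\chi$ independent of $\langle a,\zeta\rangle$, so one of these two variables exceeds $t/\sqrt2$ in absolute value.

Now $g(\zeta)$ is the value of one of the forms. Splitting according to $\lambda+k<Y\le\lambda+k+1$, the remaining part has probability at most

$$2N^2\eta\sum_{k\ge0}(\lambda+k+1+1/s)\,e^{-(\lambda+k)^2/4}\le C\eta(\lambda+1/s).$$

The total is at most $C\lambda\Lambda(s+1/s)\eta/r$. Integrate over $S$ and absorb $C\lambda$ into the exponential. □

### 4.4 The order of growth is attained

**Theorem 4.3** *For every sufficiently large $N$ there is a function $g$ as in (3), with at most $N$ forms, that has the following properties. For each $j$, some unit vector $v_j$ satisfies $\langle a_{ij},v_j\rangle\le-1/64$ for all $i$. The Lipschitz modulus on $[-1,1]$ of*

$$\varphi(x)=\mathbb P[g(\zeta)\le x]$$

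*is at least $\exp(c(\log\log N)^2)$.*

This function satisfies the assumptions of Theorem 4.2 with $\alpha=1/64$ and $r=\kappa=S=1$.

*Proof* We stack many perforated horizontal sheets, in such a way that from every point of every sheet a cone passes through the holes of all higher sheets.

*Step 1: heights.* Let $R$ be large, $d=4^R$ and $\lambda=d^{-5}$. For $1\le k\le R$, put $d_k=d/2^k\ge\sqrt d$ and $\mathcal J_k=\{(k-1)d+1,\dots,kd\}$. The sheets are indexed by the $d^R$ words $\omega\in\mathcal J_1\times\dots\times\mathcal J_R$. Let $\eta(\omega)=-\sum_k\lambda^{\omega_k}$. If $\omega$ and $\omega'$ first differ at position $k$, and $j=\omega_k<\omega'_k$, then

$$|\eta(\omega')-\eta(\omega)-\lambda^j|\le2\lambda^{j+1}.\tag{11}$$

*Step 2: directions.* Let phases $\theta_{j,b}$ be given for $j\in\mathcal J_k$ and $b\le d_k$. To a word $\omega$ and a point $y\in\mathbb R^d$ we attach linear forms $X^k_b$ on $\mathbb R^d$, starting from the coordinates $X^0_b$. Given the forms of level $k-1$, put

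$$c_{j,b}=\cos\Big(\frac{\pi}{2\lambda^j}\big(X^{k-1}_{2b-1}(y)+X^{k-1}_{2b}(y)\big)+\theta_{j,b}\Big),\qquad j\in\mathcal J_k,\ b\le d_k,\tag{12}$$

$$X^k_b=\begin{cases}\frac12(X^{k-1}_{2b-1}+X^{k-1}_{2b})&\text{if }c_{\omega_k,b}<0,\\[2pt] \frac12(X^{k-1}_{2b-1}-X^{k-1}_{2b})&\text{otherwise.}\end{cases}$$

Thus $X^k_b$ is a signed average over the $b$-th block of $2^k$ coordinates. Let $w=w(\omega,y)\in\{\pm1\}^d$ be the vector with $X^R_b(w)=1$ for all $b$.

By downward induction, $X^k_b(w)=\pm1$ for all $k$ and $b$. Moreover, $X^{k-1}_{2b-1}(w)+X^{k-1}_{2b}(w)$ equals $\pm2$ if $c_{\omega_k,b}<0$, and $0$ otherwise. Consequently, with the forms held fixed,

$$\text{replacing }y\text{ by }y+\lambda^{\omega_k}w\text{ in (12) turns }c_{\omega_k,b}\text{ into }|c_{\omega_k,b}|.\tag{13}$$

*Step 3: sheets.* Let $Y_\omega$ be the set of $y\in[-d,d]^d$ such that, for all $k$ and all $j\in\mathcal J_k$,

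$$\frac1{d_k}\sum_bc_{j,b}\le\frac14,\qquad\frac1{d_k}\sum_b|c_{j,b}|\ge\frac12,\qquad\min_b|c_{j,b}|\ge d^{-3}.\tag{14}$$

Choose the phases independently and uniformly in $[0,2\pi]$, and fix $(\omega,y)$. Given the phases of earlier levels, the $c_{j,b}$ of level $k$ are cosines of independent uniform angles. They have mean $0$ and absolute mean $2/\pi$. By Hoeffding's inequality and a union bound, (14) fails with probability at most $Rd(2e^{-c\sqrt d}+d^{-2})$, which tends to zero. By Fubini's theorem, for large $R$ we can fix the phases so that

$$\sum_\omega\mathbb P[\zeta\in Y_\omega]\ge d^R/2.\tag{15}$$

*Step 4: cones avoid the sheets.* Let $y\in Y_\omega$, $y'\in Y_{\omega'}$, $w=w(\omega,y)$ and $\tau=\eta(\omega')-\eta(\omega)$. We claim that

$$\|y'-y-\tau w\|_1\ge\tau d/30.\tag{16}$$

Suppose not. Then $\tau>0$, so the words first differ at some position $k$ with $j=\omega_k<\omega'_k$. By (11),

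$$y'=y+\lambda^jw+e\qquad\text{with}\qquad\|e\|_1\le\lambda^jd/15.$$

In particular $\|y'-y\|_\infty\le d\lambda^j$.

The pairs $(\omega,y)$ and $(\omega',y')$ generate the same forms up to level $k-1$. Indeed, suppose that they agree at level $k'-1$, where $k'<k$. Since $\omega_{k'}=\omega'_{k'}\le j-1$, the arguments of their cosines with index $\omega_{k'}$ differ by at most $\pi d\lambda<d^{-3}$. By (14) these cosines have the same signs, so the forms agree at level $k'$.

Let $c'_{j,b}$ be the cosines attached to $(\omega',y')$. By (13),

$$\frac1{d_k}\sum_b\big|c'_{j,b}-|c_{j,b}|\big|\le\frac{\pi}{2\lambda^j}\cdot\frac{\|e\|_1}{2^{k-1}d_k}\le\frac\pi{15}<\frac14 .$$

This contradicts the first condition of (14) for $y'$ together with the second for $y$. So (16) holds.

*Step 5: polyhedra.* Let $\Gamma=\bigcup_\omega Y_\omega\times\{\sqrt d\,\eta(\omega)\}\subset\mathbb R^{d+1}$. For $z=(y,t)\in\Gamma$, with its vector $w$, consider the $2^d$ forms

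$$(y',t')\mapsto\langle s,y'-y\rangle-\Big(\langle s,w\rangle+\frac d{30}\Big)\frac{t'-t}{\sqrt d},\qquad s\in\{\pm1\}^d .$$

Their gradients have norm at most $\frac32\sqrt d$. The inner product of each gradient with the unit vector $(w/\sqrt d,1)/\sqrt2$ is $-\sqrt d/(30\sqrt2)$. After the forms are normalized, these inner products are at most $-1/64$. Let $g_z$ be the maximum of the normalized forms. Then $g_z(z)=0$, and $g_z\ge0$ on $\Gamma$ by (16).

Let $\varepsilon=\lambda^{Rd}/8$. Choose an $\varepsilon$-net $\Gamma_0\subset\Gamma$ with at most $(Cd^2/\varepsilon)^{d+1}$ points, and put $g=\min_{z\in\Gamma_0}g_z$. For large $R$ this uses at most $e^{d^3}$ forms.

We have $0\le g\le\varepsilon$ on $\Gamma$. Hence $|g|\le2\varepsilon$ on the sets

$$Y_\omega\times[\sqrt d\,\eta(\omega)-\varepsilon,\ \sqrt d\,\eta(\omega)].$$

These sets are disjoint by (11), and their last coordinate lies in $[-1,0]$. Since $g(\zeta)$ has no atoms, (15) gives

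$$\frac{\varphi(2\varepsilon)-\varphi(-2\varepsilon)}{4\varepsilon}\ge\frac{\gamma(1)}8\,d^R=\frac{\gamma(1)}8\,4^{R^2}.$$

Finally, take the largest $R$ with $d^3=64^R\le\log N$. Then $R\ge c\log\log N$. □

## 5 Application

Uncertainty in load or inflows is often the sum of many independent contributions, and is modelled as Gaussian for that reason. The Hölder estimate shows that this remains justified when the constraint is a very large qualified disjunction.

**Corollary 5.1** *Let $g$ be as in Theorem 4.1. Let $\xi=k^{-1/2}\sum_{t=1}^kX_t$ have identity covariance, where the $X_t$ are independent, centered, and satisfy $|\langle a_{ij},X_t\rangle|\le B$ for all $i,j,t$. Then*

$$\big|\mathbb P[g(\xi)\le0]-\mathbb P[g(\zeta)\le0]\big|\le\Big(\frac{2\log N}\alpha\Big)^C\Big(\frac B{rk^{1/6}}\Big)^{c\alpha^2}.$$

*For fixed $\alpha,r,B$, the error thus tends to zero as $k\to\infty$ whenever $\log N\le k^{c'\alpha^2}$, where $c'>0$ is an absolute constant.*

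*Proof* Put $\vartheta=B/(rk^{1/6})$. We may assume $\vartheta\le1$. Let $\varepsilon=r\sqrt\vartheta/6$ and $\beta=\varepsilon^{-1}\log N$. As in [12], the function

$$F(u)=-\frac1\beta\log\sum_j\Big(\sum_ie^{\beta u_{ij}}\Big)^{-1}$$

is within $\varepsilon$ of $\min_j\max_iu_{ij}$. It is a composition of two log-sum-exp maps. Its derivative of order $l\le3$ is therefore bounded by $C\beta^{l-1}$, as a multilinear form for the maximum norm.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and evaluate $F$ at $u_{ij}=f_{ij}(z)$. Then

$$1_{\{g\le-3\varepsilon\}}\le\chi(F/\varepsilon+2)\le1_{\{g\le0\}}\le\chi(F/\varepsilon-1)\le1_{\{g\le3\varepsilon\}}.$$

The third derivatives in $u$ of both smooth functions are bounded by $C\varepsilon^{-3}\log^2N$.

Following Lindeberg's method, replace the $X_t$ one at a time by independent centered Gaussian vectors $G_t$ with the same covariances. We have $\mathbb E\max_{i,j}|\langle a_{ij},G_t\rangle|^3\le CB^3\log^{3/2}N$. By Taylor's formula, the expectation of either smooth function changes in total by at most

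$$C\frac{B^3\log^{7/2}N}{\varepsilon^3\sqrt k}\le C\vartheta^{3/2}\log^{7/2}N .$$

It remains to add $\mathbb P[|g(\zeta)|\le3\varepsilon]$, which is at most $D^C\vartheta^{c\alpha^2}$ by (10). □

## 6 Concluding Remarks

For a fixed Slater constant $\alpha\le1/64$ and a fixed radius $r$, the largest Lipschitz modulus of the Gaussian probability of a qualified union, described by $N$ standardized inequalities with 1-Lipschitzian data, is $(\log N)^{\Theta(\log\log N)}$. The upper bound holds for every $\alpha\in(0,1]$.

We have not shown that the dependence on $\alpha$ is optimal, nor that the lower bound persists for $\alpha$ close to one. The rate in Corollary 5.1 has not been optimized, and elliptical laws other than those in (2) are not covered.
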